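# A Short Convergence Proof for STRONG under Independent Sampling and Ratio-Test Radius Updates

Claude

*Autonomous unpublished manuscript*

The stochastic trust-region response-surface method (STRONG) of Chang, Hong, and Wan (2013) minimizes a function $g$ that can be observed only through simulation. Its convergence theorem assumes normal responses of bounded variance, an objective that is bounded below and has bounded derivatives, and uniformly consistent estimators. It asserts that almost every run with infinitely many successful iterations satisfies $\liminf_k\|\nabla g(x_k)\|=0$. We give a short proof by bounding one running average from above and from below. We read the algorithm as sampling different points independently, retaining replications at the center, and shrinking the inner-loop radius only when the ratio test fails. The significance levels need only tend to zero. The original article also describes an inner loop that shrinks at every pass. For that variant we show that the theorem is false as stated, and we prove it under further conditions that the published parameter settings satisfy.

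*Key words*: simulation optimization; trust region method; response surface methodology; almost sure convergence

## 1. Introduction

Many design problems ask for the decision that minimizes the expected output of a simulation. Choosing stock levels under random demand is a typical example. An algorithm for such a problem never knows with certainty whether a step was an improvement, so a convergence proof must show that its mistakes cannot cancel its progress.

STRONG (Chang et al. 2013) combines local response-surface models with trust-region updates and a $t$-test of each proposed step. It uses small samples until it stalls, and then it enters an inner loop in which the samples grow. The original analysis reaches its theorem through six lemmas. They concern the Cauchy decrease, the error rates of the estimators, the error rate of the model, termination of the inner loop, a lower bound on the radius, and the passage from estimated to true gradients. Chang and Wan (2009) and Chang (2015) develop variants for responses that are not normal.

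Later work on stochastic trust regions mainly follows two routes. One builds a supermartingale, assuming that each model is accurate with sufficiently high probability (Chen et al. 2018, Blanchet et al. 2019, Dzahini et al. 2026). The other increases the sample sizes until all late estimates are accurate and then argues deterministically (Shashaani et al. 2018, 2026). Neither applies directly to STRONG, whose outer-loop samples do not grow.

The proof given here studies the reduction threshold that each accepted step had to beat. If the gradient stays away from zero, a positive fraction of these thresholds exceed a fixed constant. Yet their average tends to zero, because the objective is bounded below and the test becomes increasingly strict. This argument needs no convergence rate for the gradient estimator, no termination lemma, no passage from estimated to true gradients, and no potential function. It also never uses the actual size of the $t$-test. That size is hard to control because the test is approximate, is repeated, and reuses selected data.

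Several ingredients are borrowed. Lemma 1 is the usual small-radius estimate (Conn et al. 2000). Lemma 2 splits a random walk at its minimum, a classical device (Feller 1971, Chapter XII). Counting successes through the radius and weighing their progress against accumulated noise are familiar from complexity analysis, where Cao et al. (2024) is the closest work in method. Bounding every sample that might be retained, before any selection occurs, also appears in noisy random search (see Zhou and Spall 2026).

Sections 2 and 3 specify the problem and the algorithm. Section 4 presents the convergence argument, §5 treats the variant that always shrinks, and §6 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B contains the proofs for §5. References to Chang et al. (2013) are to the journal article; I did not have access to its online supplement. None of their lemmas is used.

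## 2. Problem Definition

The problem is to minimize $g(x)=\mathrm E[G(x)]$ over $x\in\mathbb R^p$. As in Chang et al. (2013), the response $G(x)$ is normal with standard deviation $\sigma(x)\le\bar\sigma<\infty$, and the simulation supplies an unbiased gradient estimator $D(x)$. Write $\bar G(x,n)$ and $\bar D(x,m)$ for the averages of the first $n$ and $m$ independent replications. We keep both original assumptions and abbreviate "with probability one" to w.p.1.

**Assumption 1.** *The function $g$ is twice differentiable, $\inf g>-\infty$, its gradient is bounded, and its Hessian has norm at most $\beta_1$ everywhere.*

**Assumption 2.** *W.p.1, $\bar G(\cdot,n)\to g$ and $\bar D(\cdot,m)\to\nabla g$ uniformly on $\mathbb R^p$.*

We use Assumption 2 only through the following consequence, which concerns one point at a time. For every $\theta>0$,

$$\lim_{M\to\infty}\ \inf_x\ \Pr\{\|\bar D(x,m)-\nabla g(x)\|\le\theta\ \text{ for all } m\ge M\}=1. \tag{1}$$

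## 3. The STRONG Algorithm

The parameters are $0<\eta_0<\eta_1<1$, $0<\gamma_1<1<\gamma_2$, radii $\Delta_0,\tilde\Delta>0$, a Hessian bound $\kappa>0$, a sample size $n_0\ge2$, and significance levels $\alpha_k\in(0,1)$.

Iteration $k=0,1,\ldots$ has a center $x_k$ and a radius $\Delta_k$. It is in stage I if $\Delta_k>\tilde\Delta$ and in stage II otherwise. It consists of *trials* with radii $\Delta_{k,i}$. Trial $0$ is the outer-loop trial and has $\Delta_{k,0}=\Delta_k$. Trials $i\ge1$ form the inner loop.

### 3.1. Estimation of Values and Gradients

Every estimate is the average of the replications collected so far at the point concerned. Different points are sampled independently. This is implicit in the original article, which uses an independent-samples test and leaves common random numbers to future work. We formalize the sampling as follows.

- Let $Z_{k,i,l}$, for $k\ge-1$, $i\ge0$, and $l\ge1$, be independent standard normals. The $l$th value replication at the point $y$ proposed in trial $i$ of iteration $k$ is $g(y)+\sigma(y)Z_{k,i,l}$. The point keeps this stream if it becomes the center. The starting point uses $(k,i)=(-1,0)$.
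- Each new center $x$ receives a stream of gradient replications, which it keeps while it remains the center. Given the centers so far and the earlier gradient streams, these replications are i.i.d. copies of $D(x)$.

Let $n$ and $n^*$ be the value sample sizes at the center and at the proposed point, and let $m$ be the gradient sample size. Rules (4)–(6) of Chang et al. (2013) imply that in trial $i$,

$$n,\ n^*\ge n_0(1+\gamma_1^{-4})^i,\qquad m\ge2^i. \tag{2}$$

### 3.2. Proposing and Testing a New Solution

Consider a trial with radius $\Delta$, gradient estimate $v=\bar D(x_k,m)$, and model Hessian $B$. Here $\|B\|\le\kappa$, and $B=0$ in stage I. The Cauchy step $s$ maximizes $-v^Ts-\frac12s^TBs$ over the steps of length at most $\Delta$ in the direction $-v$. The maximum is the *predicted reduction* $P$. The *observed reduction* is

$$\hat R=g(x_k)-g(x_k+s)+e-e^*,$$

where $e$ and $e^*$ are the errors of the two sample means. Let $S_1,S_2$ be their estimated standard errors, and put $S=(S_1^2+S_2^2)^{1/2}$.

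The *reduction threshold* is $\zeta=\|v\|\Delta$ in stage I and $\zeta=\frac12\|v\|\min\{\|v\|/\|B\|,\Delta\}$ otherwise. In both cases,

$$\zeta\ge\tfrac12\|v\|\min\{\|v\|/\kappa,\ \Delta\}. \tag{3}$$

A trial is accepted if it passes both the ratio-comparison (RC) test and the sufficient-reduction (SR) test:

$$\text{RC: }\ \hat R\ge\eta_0P>0,\qquad\qquad\text{SR: }\ \hat R-\eta_0^2\zeta>cS.$$

Here $c$ is the upper $\alpha_k$-quantile of Student's distribution with Welch's degrees of freedom, which are at least $\min\{n,n^*\}-1$. We read $cS$ as zero when $S=0$. If $\alpha_k\le1/2$, then $c\ge z_k$, the upper $\alpha_k$-quantile of the standard normal distribution. This standard fact follows from Jensen's inequality and the convexity of the normal tail on $[0,\infty)$.

### 3.3. Radius Updates and the Inner Loop

An accepted trial ends the iteration, which is then *successful*, and $x_{k+1}=x_k+s$. The next radius is $\gamma_2\Delta_k$ if trial $0$ was accepted with $\hat R\ge\eta_1P$, and it is $\Delta_k$ otherwise. A rejection in stage I ends the iteration with $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$. A rejection in stage II leads to another trial. Thus, if $J(K)$ of the first $K$ iterations are successful,

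$$\Delta_{\min}:=\min\{\Delta_0,\gamma_1\tilde\Delta\}\ \le\ \Delta_K\ \le\ \Delta_0\,\gamma_2^{J(K)}\gamma_1^{K-J(K)}. \tag{4}$$

According to §3.3.3 of Chang et al. (2013), the RC test alone governs the radius inside the inner loop. We need only that

$$\Delta_{k,i+1}\ge\gamma_1\Delta_{k,i}\ \text{ always},\qquad \Delta_{k,i+1}\ge\Delta_{k,i}\ \text{ if trial } i\ge1\text{ passes RC}. \tag{5}$$

## 4. Convergence Analysis

Throughout this section, Assumptions 1 and 2 hold and the algorithm is that of §3. Let $\mathcal E$ be the event that infinitely many iterations are successful. Let $\zeta_k'$ be the threshold of the trial accepted in iteration $k$, with $\zeta_k'=0$ if the iteration is unsuccessful. The quantity to be bounded is

$$A_K=\frac1K\sum_{k<K}\zeta_k'.$$

Fix $\varepsilon>0$, and put $\theta=(1-\eta_0)\varepsilon/4$ and $d=\theta/(\beta_1+\kappa)$. Let $\mathcal E_\varepsilon$ be the event that $\mathcal E$ occurs and $\|\nabla g(x_k)\|\ge2\varepsilon$ for all large $k$.

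The first lemma says that an accurate trial with a small radius passes the RC test.

**Lemma 1.** *If a trial has $\|v\|\ge\varepsilon$, $\|v-\nabla g(x_k)\|\le\theta$, $\Delta\le d$, and $|e|+|e^*|\le\theta\Delta$, then $P\ge\frac12\|v\|\Delta$ and $\hat R\ge\eta_0P+\theta\Delta$.*

A step may be accepted at any sample size, so the next lemma controls an entire gradient stream. Any positive value of $q$ will suffice.

**Lemma 2.** *There are $q>0$ and $M$ such that, whenever $\|\nabla g(x)\|\ge2\varepsilon$, the following holds with probability at least $q$:*

$$\|\bar D(x,m)\|\ge\varepsilon\ \text{ for all } m\ge1,\qquad\|\bar D(x,m)-\nabla g(x)\|\le\theta\ \text{ for all } m\ge M. \tag{6}$$

These two facts yield the lower bound on $A_K$.

**Lemma 3.** *W.p.1 on $\mathcal E_\varepsilon$, $\liminf_K A_K>0$.*

The upper bound comes from the SR test and does not depend on the first three lemmas.

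**Lemma 4.** *If $\alpha_k\to0$, then $A_K\to0$ w.p.1 on $\mathcal E$.*

Comparing the two bounds gives the theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run STRONG as specified in §3 with $\alpha_k\to0$. Then, w.p.1, if infinitely many iterations are successful,*

$$\liminf_{k\to\infty}\|\nabla g(x_k)\|=0.$$

This is Theorem 1 of Chang et al. (2013), with their requirement $\sum_k\alpha_k<\infty$ relaxed to $\alpha_k\to0$.

**Remark 1.** Independent sampling cannot simply be dropped. Let $G(y)=g(y)=\sin y_1+h(y_2)$, where $h$ satisfies Assumption 1 and equals $e^{-y_2}$ for $y_2\ge0$. Let $D(y)=(2\xi\cos y_1,\ h'(y_2))$, where $\xi$ is a fair $0$–$1$ coin, and use the same sequence of coins at every point. Both assumptions hold.

Take $x_0=0$, $\Delta_0=1>\tilde\Delta$, $\eta_0=1/4$, and $\eta_1=3/4$. With positive probability, the finitely many coins used by the outer loop are all zero. Every iteration then accepts the step $(0,1)$, with $\hat R/P=1-\exp(-1)$, and $\|\nabla g(x_k)\|\ge1$ forever.

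## 5. An Inner Loop That Always Shrinks

Section 4 of Chang et al. (2013) treats the inner radius as shrinking at every pass, which differs from the rule in their §3.3.3. In this variant, (5) is replaced by

$$\Delta_{k,i}=\gamma_1^i\Delta_k. \tag{7}$$

The difference matters. Under (7), a very strict SR test can force steps so short that their total length is finite.

**Proposition 1.** *Under rule (7), there are a problem satisfying Assumptions 1 and 2 and a summable sequence $\{\alpha_k\}$ such that, with probability at least $1/2$, infinitely many iterations are successful and $\inf_k\|\nabla g(x_k)\|>1/2$.*

The unrestricted theorem is therefore false for this variant. The averaging argument still works if the levels do not fall too quickly.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and run the algorithm of §3 with (7) in place of (5). Suppose that $n_0\ge3$, that $1/2\ge\alpha_k\downarrow0$, and that*

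$$\sum_k\bigl(\log(1/\alpha_k)\bigr)^{-1/2}=\infty.$$

*Then the conclusion of Theorem 1 holds.*

The settings $n_0\ge3$ and $\alpha_k=0.5\times0.98^k$ in Table 2 of Chang et al. (2013) meet these conditions.

## 6. Conclusions

With independent sampling, retained replications, and inner radii governed by the RC test, the convergence theorem for STRONG follows from two bounds on the average accepted threshold. Accurate estimates are needed only on a positive fraction of the iterations, and mistaken acceptances need only be cheap on average. If the inner loop always shrinks, a restriction beyond summability of the levels is unavoidable, and Theorem 2 gives sufficient conditions.

Like the original theorem, these results concern the gradient-based algorithm and give a subsequence of vanishing gradients. They do not cover regression-based gradient estimates or convergence of the whole gradient sequence.

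## Appendix A. Proofs for Section 4

**Proof of Lemma 1.** The step of full length $\Delta$ in the direction $-v$ is a candidate, and $\kappa\Delta\le\theta\le\|v\|$. Hence

$$P\ge\|v\|\Delta-\tfrac12\theta\Delta\ge\tfrac12\|v\|\Delta.$$

The first of these inequalities also gives $(1-\eta_0)P\ge\frac72\theta\Delta$. By Taylor's theorem,

$$\hat R\ge P-\|v-\nabla g(x_k)\|\Delta-\tfrac12(\beta_1+\kappa)\Delta^2-|e|-|e^*|\ge P-\tfrac52\theta\Delta.$$

Therefore $\hat R-\eta_0P\ge\theta\Delta$. ∎

**Proof of Lemma 2.** Consider the random walk with $W_0=0$ and i.i.d. increments given by

$$W_m=m\left(\frac{\bar D(x,m)^T\nabla g(x)}{\|\nabla g(x)\|}-\varepsilon\right).$$

Since $\theta<\varepsilon$, (1) gives an $N$, independent of $x$, such that $W_m>0$ for all $m\ge N$ with probability at least $1/2$. On that event, the walk attains its minimum at some time $j<N$. Thus

$$\tfrac12\le\sum_{j=0}^{N-1}\Pr\{W_{j+m}\ge W_j\text{ for all } m\}=N\Pr\{W_m\ge0\text{ for all } m\}.$$

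The last event implies the first half of (6). By (1), we may choose $M$ so that the second half fails with probability at most $1/(4N)$. Take $q=1/(4N)$. ∎

**A bound on the value errors.** Let $\bar Z_{k,i,n}$ and $V_{k,i,n}$ be the mean and the estimated standard error of $Z_{k,i,1},\ldots,Z_{k,i,n}$. By (2), only pairs in $\mathcal I=\{(i,n):i\ge0,\ n\ge n_0+i\}$ are ever used. For each $n$ there are fewer than $n$ such pairs. Define

$$U_k=\sup_{(i,n)\in\mathcal I}n^{1/3}|\bar Z_{k,i,n}|.$$

The $U_k$ are i.i.d., since they are defined without reference to the algorithm's decisions. They are integrable because, with $Z$ standard normal,

$$\mathrm E[U_k^{18}]\le\mathrm E[Z^{18}]\sum_n n\cdot n^6\cdot n^{-9}<\infty.$$

Let $k^-$ be the last successful iteration before $k$, or $-1$ if there is none. The center $x_k$ draws its values from array $k^-$, so by (2) every trial $i$ of iteration $k$ satisfies

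$$|e|+|e^*|\le\bar\sigma\,(U_{k^-}+U_k)\,\gamma_1^{4i/3}. \tag{8}$$

Note that $k\mapsto k^-$ is one-to-one on the successful iterations.

**Proof of Lemma 3.** *Step 1: a positive fraction of the iterations are regular.* The lower and upper densities of a set of iterations are the lower and upper limits of its share of $\{0,\ldots,K-1\}$. By (4), on $\mathcal E$ the successful iterations have lower density at least

$$\lambda=\log(1/\gamma_1)/\log(\gamma_2/\gamma_1)>0.$$

Number the successive centers $j=0,1,\ldots$. Put $b_j=0$ if the $j$th center exists, has gradient norm at least $2\varepsilon$, and violates (6). Put $b_j=1$ otherwise. By §3.1 and Lemma 2, $\mathrm E[b_j\mid b_0,\ldots,b_{j-1}]\ge q$. Averages of bounded martingale differences tend to zero w.p.1 (Hall and Heyde 1980, Chapter 2), so $\liminf_J J^{-1}\sum_{j<J}b_j\ge q$. On $\mathcal E$, each center is left by exactly one successful iteration. Hence, w.p.1 on $\mathcal E_\varepsilon$, the successful iterations whose centers satisfy (6) have lower density at least $\lambda q$.

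Choose $u$ with $\Pr\{U_0>u\}\le\lambda q/4$. Call iteration $k$ *regular* if it is successful, its center satisfies (6), and $U_{k^-},U_k\le u$. By the strong law of large numbers, the successful iterations that violate the last condition have upper density at most $\lambda q/2$. The regular iterations therefore have lower density at least $\lambda q/2$.

*Step 2: regular iterations have thresholds bounded below.* Choose $i_0\ge1$ such that

$$2^{i_0}\ge M,\qquad 2\bar\sigma u\,\gamma_1^{i_0/3}\le\theta\Delta_{\min}.$$

Consider a regular iteration. Since $\Delta_{k,i}\ge\gamma_1^i\Delta_{\min}$, it follows from (2), (6), and (8) that Lemma 1 applies to every trial with $i\ge i_0$ and $\Delta_{k,i}\le d$. Such a trial passes RC, so by (5) it does not shrink the radius. By induction on $i$, every radius in the iteration is at least

$$\Delta_*=\min\{\gamma_1^{i_0}\Delta_{\min},\ \gamma_1d\}.$$

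Now (3) and (6) give $\zeta_k'\ge\delta:=\frac12\varepsilon\min\{\varepsilon/\kappa,\Delta_*\}$. With Step 1, this yields $\liminf_KA_K\ge\delta\lambda q/2>0$. ∎

**Proof of Lemma 4.** For $t\ge0$, measure the error in excess of $t$ standard errors by

$$Y_k(t)=\sup_{(i,n)\in\mathcal I}\bigl(|\bar Z_{k,i,n}|-tV_{k,i,n}\bigr)^+\le U_k.$$

For any $N$, the terms with $n>N$ are at most $U_kN^{-1/3}$. The finitely many other terms vanish for large $t$, because every $V_{k,i,n}$ is positive w.p.1. Hence $Y_0(t)\to0$ w.p.1 as $t\to\infty$, and $\mathrm E[Y_0(t)]\to0$ by dominated convergence.

Suppose that iteration $k$ is successful and $z_k\ge2t$. Its accepted trial has $cS\ge t(S_1+S_2)$, so the SR test gives

$$\begin{aligned}\eta_0^2\zeta_k'&\le g(x_k)-g(x_{k+1})+(|e|-tS_1)+(|e^*|-tS_2)\\&\le g(x_k)-g(x_{k+1})+\bar\sigma\bigl(Y_{k^-}(t)+Y_k(t)\bigr).\end{aligned} \tag{9}$$

Fix $t$, and choose $k_0$ with $z_k\ge2t$ for all $k\ge k_0$. Unsuccessful iterations do not move the center, so summing (9) gives

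$$\eta_0^2\sum_{k=k_0}^{K-1}\zeta_k'\le g(x_{k_0})-\inf g+2\bar\sigma\sum_{k=-1}^{K-1}Y_k(t).$$

The $Y_k(t)$ are i.i.d. By the strong law, $\limsup_KA_K\le2\bar\sigma\,\mathrm E[Y_0(t)]/\eta_0^2$ w.p.1 on $\mathcal E$. Let $t\to\infty$ through the integers. ∎

**Proof of Theorem 1.** Lemmas 3 and 4 give $\Pr(\mathcal E_\varepsilon)=0$ for every $\varepsilon>0$. The event that $\mathcal E$ occurs and $\liminf_k\|\nabla g(x_k)\|>0$ is $\bigcup_{r=1}^\infty\mathcal E_{1/r}$, so it has probability zero. ∎

## Appendix B. Proofs for Section 5

Assume rule (7) and $\alpha_k\le1/2$. Put $\ell_k=\log(1/\alpha_k)$ and $w_k=\ell_k^{-1/2}<2$. Both proofs use a bound on the length of the inner loop.

**Standard errors.** The variable $nV_{k,i,n}^2$ is distributed as $\chi^2_{n-1}/(n-1)$. Markov's inequality applied to $\exp(\chi^2_{n-1}/4)$ gives $\Pr\{nV_{k,i,n}^2>4\}\le(\sqrt2\exp(-1))^{n-1}$, which is summable over $\mathcal I$. By the Borel–Cantelli lemma, the i.i.d. variables

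$$\hat U_k=\max\Bigl\{U_k,\ \sup_{(i,n)\in\mathcal I}\sqrt n\,V_{k,i,n}\Bigr\}$$

are finite w.p.1. If $\hat U_{k^-},\hat U_k\le u$, then trial $i$ has $S\le2\bar\sigma u\gamma_1^{2i}$.

**Critical values.** For $t\ge0$, a Student variable $T_\nu$ satisfies

$$\Pr\{T_\nu>t\}\le\psi_\nu(t):=\mathrm E\bigl[\exp(-t^2\chi_\nu^2/(2\nu))\bigr]=(1+t^2/\nu)^{-\nu/2}.$$

The function $\psi_\nu(t)$ is nonincreasing in $\nu$ and is at most $\exp(-t^2/4)$ when $\nu\ge t^2$. By (2), trial $i$ has at least $\gamma_1^{-4i}$ degrees of freedom. Taking $t=2\sqrt{\ell_k}$ shows that $c\le2/w_k$ whenever $\gamma_1^{-4i}\ge4\ell_k$.

**Lemma 5.** *Given $\varepsilon$, $M$, and $u$, there is $a\in(0,1/2)$ with the following property under rule (7). If $x_k$ satisfies (6) and $\hat U_{k^-},\hat U_k\le u$, then any inner trial with $\gamma_1^i\le aw_k$ is accepted.*

**Proof.** Such a trial has $\gamma_1^i\le2a$ and $\gamma_1^{-4i}\ge a^{-4}\ell_k^2$. Let $i_0$ be as in the proof of Lemma 3. For small enough $a$, independent of $k$, we have $i\ge i_0$, $\Delta_{k,i}\le\gamma_1^i\tilde\Delta\le d$, and $\gamma_1^{-4i}\ge4\ell_k$. Lemma 1 then applies. The trial passes RC and has $P\ge\zeta$, so

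$$\hat R-\eta_0^2\zeta\ge\theta\Delta_{\min}\gamma_1^i,\qquad\text{whereas}\qquad cS\le4\bar\sigma ua\,\gamma_1^i.$$

It also passes SR once $4\bar\sigma ua<\theta\Delta_{\min}$. ∎

**Proof of Proposition 1.** Take $p=1$, $x_0=0$, $G(x)=\sin x+Z$, and $D(x)=\cos x$. Both assumptions hold. Give the point proposed in trial $i$ exactly $n_i=n_0(\lceil\gamma_1^{-4}\rceil+1)^i$ replications. Choose integers $I_k\ge0$ with $\gamma_1^{I_k}\Delta_0\le2^{-k-1}$, and put

$$Q_k=\frac{2+2\max_{-1\le l\le k}U_l}{\min_{0\le i\le I_k}V_{k,i,n_i}}.$$

This variable is finite w.p.1, and its law does not depend on the levels. We can therefore choose $\alpha_k\le2^{-k-1}$ so small that $\Pr\{Q_k>z_k\}\le2^{-k-2}$. With probability at least $1/2$, we have $Q_k\le z_k$ for every $k$.

On that event, every trial with $i\le I_k$ has $\hat R/S\le Q_k\le c$ and fails SR. In particular, no outer trial is accepted, so $\Delta_k\le\Delta_0$. Iteration $k$ then moves the center by at most $2^{-k-1}$. Hence $|x_k|\le1$ and $g'(x_k)\ge\cos1>1/2$ throughout.

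Every center satisfies (6) with $\varepsilon=1/4$ and $M=1$. Lemma 5, applied with $u=\max\{\hat U_{k^-},\hat U_k\}$, shows that every inner loop ends. By (4), infinitely many iterations are successful. ∎

**Proof of Theorem 2.** Put $\Lambda_K=\sum_{k<K}w_k$, which tends to infinity. We compare $\sum_{k<K}\zeta_k'$ with $\Lambda_K$ instead of $K$.

*Lower bound.* Step 1 of the proof of Lemma 3 does not use the inner radius rule, and it remains valid with $\hat U_k$ in place of $U_k$. So, w.p.1 on $\mathcal E_\varepsilon$, the regular iterations have positive lower density. By Lemma 5, the trial accepted in a regular iteration has $\gamma_1^i\ge\gamma_1aw_k$. By (3) and (6), it follows that $\zeta_k'\ge\delta'w_k$ for a constant $\delta'>0$. Since $w_k$ is nonincreasing, summation by parts gives

$$\liminf_K\ \Lambda_K^{-1}\sum_{k<K}\zeta_k'>0\quad\text{w.p.1 on }\mathcal E_\varepsilon. \tag{10}$$

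*Upper bound.* For $y\ge0$ we have $\mathrm E[(|Z|-y)^+]\le\exp(-y^2/2)$. A normal sample mean is independent of the sample variance, so the $(i,n)$ term in $Y_0(t)$ has mean at most $\psi_{n-1}(t)$. For $t\ge2$, split the terms into the ranges $3\le n\le14$, $15\le n\le t^6$, and $n>t^6$. This gives

$$\mathrm E[Y_0(t)]\le14^2\,\psi_2(t)+t^{12}\psi_{14}(t)+t^{-2}\,\mathrm E[U_0]=O(t^{-2}).$$

Let $t_{-1}=0$ and $t_k=z_k/2$ for $k\ge0$. This sequence is nondecreasing, so $Y_{k^-}(t_k)\le Y_{k^-}(t_{k^-})$. Inequality (9) holds under either radius rule, and summing it with $t=t_k$ gives

$$\eta_0^2\sum_{k<K}\zeta_k'\le g(x_0)-\inf g+2\bar\sigma\sum_{k=-1}^{K-1}Y_k(t_k).$$

Since $z_k\sim\sqrt{2\ell_k}$, we have $\mathrm E[Y_k(t_k)]=O(w_k^2)=o(w_k)$. The last sum therefore has mean $o(\Lambda_K)$. By Fatou's lemma, its ratio to $\Lambda_K$ has lower limit zero w.p.1. In view of (10), $\Pr(\mathcal E_\varepsilon)=0$ for every $\varepsilon>0$, and the conclusion follows as in Theorem 1. ∎
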